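# Quantum advantage and the width of promise CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair $(\mathbf Y,\mathbf Y')$ of relational structures has quantum advantage if some instance admits a quantum homomorphism to $\mathbf Y$ but no classical homomorphism to $\mathbf Y'$. Ciardo proved that, for finite $\mathbf Y=\mathbf Y'$, quantum advantage forces the corresponding CSP to have unbounded width. We prove this lower bound for all pairs of finite structures, and we show that it fails if $\mathbf Y'$ may be infinite. The proof is a Ramsey-theoretic construction that turns an instance fooling singleton arc consistency into instances fooling any fixed level of local consistency. It follows that the width hierarchy of finite-template promise CSPs collapses to singleton arc consistency, and that bounded width for such templates is captured by one linear minion.

## 1 Introduction

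Fix two finite relational structures $\mathbf Y\to\mathbf Y'$. The *promise constraint satisfaction problem* $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ asks to distinguish the instances that map homomorphically to $\mathbf Y$ from those that do not even map to $\mathbf Y'$. Taking $\mathbf Y=\mathbf Y'$ gives the ordinary $\operatorname{CSP}(\mathbf Y)$, while taking two cliques gives approximate graph colouring.

A basic method for such problems is the $k$-consistency algorithm, which looks for mutually compatible partial solutions on all sets of at most $k$ variables. A problem has *bounded width* if this method is correct for some fixed $k$. For CSPs, bounded width is well understood: it is equivalent to solvability by a low level of consistency [Bar16], by singleton arc consistency (SAC) [Koz21], and by the standard semidefinite program (SDP) [BK16]. These theorems rest on the structure theory of finite algebras. That theory is unavailable for PCSPs, whose polymorphisms cannot be composed.

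Width also governs the power of entanglement. A *quantum homomorphism* from $\mathbf X$ to $\mathbf Y$ is a perfect entangled strategy for two players who try to convince a verifier that $\mathbf X\to\mathbf Y$ [MR16, ABdSZ17]. Following [Cia24], the pair $(\mathbf Y,\mathbf Y')$ has *quantum advantage* if such a strategy exists for some $\mathbf X\not\to\mathbf Y'$.

It was shown in [Cia24] that a pair has no quantum advantage if its PCSP is solved by SDP or by the constraint linear programming relaxation (CLP). When $\mathbf Y=\mathbf Y'$, the theorems above then imply that quantum advantage forces unbounded width. For general pairs this last step is missing. Indeed, the closing remark of [Cia24] observes that neither relaxation corresponds to bounded width for PCSPs. This leaves the following question undecided.

**Question 1.** *Can a pair of finite structures have both bounded width and quantum advantage?*

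An instance witnessing quantum advantage does not itself fool local consistency, since it is rejected as soon as $k$ reaches its size. A width lower bound therefore requires new instances.

**Contributions.** We answer Question 1 in the negative. If a pair of finite structures has quantum advantage, then for every $k$ the advantage is witnessed, over the same Hilbert space, by a $k$-consistent instance (Theorem 13). The result cannot be extended to infinite $\mathbf Y'$ (Example 14).

Quantum homomorphisms are easily seen to pass the SAC test. The main work is to amplify SAC to $k$-consistency while preserving the absence of a homomorphism to $\mathbf Y'$. We do so in two steps.$(i)$ We construct hypergraphs of large chromatic number that fold onto trees in many ways. A folding onto a small tree can be refined so that a prescribed edge survives, without losing what it records about a few given vertices (Theorem 6).

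$(ii)$ We glue copies of an instance along these hypergraphs, one variable at a time. Large chromatic number keeps the result from mapping to $\mathbf Y'$. The foldings let us extend partial solutions as if the copies were glued along a tree. A pumping argument keeps the tree small, so the extension can be repeated indefinitely (Theorem 8).

The construction also settles the structure of bounded width for finite templates (Theorem 17). Such a PCSP has bounded width if and only if SAC solves it, and in that case it has width $r+1$, where $r$ is the maximum arity. Equivalently, its polymorphism minion admits a homomorphism from the minion of Boolean skeletal matrices. For $\mathbf Y=\mathbf Y'$, this gives a proof of Kozik's theorem on SAC that uses no universal algebra.

**Related work.** For single structures, the connection between width and quantum advantage was found independently, in an operator formulation, by Bulatov and Živný [BŽ25]. Ciardo [Cia26] recently proved that unbounded width is also sufficient for quantum advantage of a single structure; see also [Fre26, vDvDZ26]. Ciardo and Mottet [CM26] proved that graphs of quantum chromatic number $3$ have unbounded chromatic number. None of these results bounds the width of a general pair.

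Atserias and Dalmau [AD22] obtained necessary conditions for a PCSP to have bounded width, using sparse random instances. Zhuk [Zhu25] characterised the finite-template PCSPs solved by SAC in terms of *palette* polymorphisms. His proof, like ours, exploits the finiteness of $\mathbf Y'$ through the Hales–Jewett theorem. We are not aware of an earlier collapse of the width hierarchy for PCSPs.

Our gluing operation is the partite construction of Nešetřil and Rödl [NR79]. Iterating it to improve a local parameter is also their idea, and it was developed in great generality by Hubička and Nešetřil [HN19]. Instances of large girth were used to study low levels of width in [FV98, Dal09]. Large girth alone does not suffice here: if two variables of a constraint determine a common non-trivial quantity, local consistency can propagate that quantity along arbitrarily long paths. The foldings of step $(i)$ are the new ingredient that replaces girth.

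## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. All structures and hypergraphs are finite, except in Example 14.

### 2.1 Relational structures

A *structure* $\mathbf X$ consists of a non-empty domain $X$ and a relation $R^{\mathbf X}\subseteq X^{\operatorname{ar}(R)}$ for each symbol $R$ of a finite signature. Structures compared with each other have the same signature, and $r\ge1$ denotes its maximum arity. A *constraint* of $\mathbf X$ is a pair $(R,\mathbf x)$ with $\mathbf x\in R^{\mathbf X}$. A *homomorphism* is a map preserving all relations, and $\mathbf X\to\mathbf Y$ means that one exists.

Let $\mathbf Y\to\mathbf Y'$. A test applied to pairs $(\mathbf X,\mathbf Y)$ *solves* $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ if it accepts whenever $\mathbf X\to\mathbf Y$, and accepts only if $\mathbf X\to\mathbf Y'$. All tests below satisfy the first condition.

### 2.2 Quantum advantage

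Let $\mathbb H$ be a nonzero finite-dimensional real or complex Hilbert space. As in [ABdSZ17, Cia24], we write $\mathbf X\to_{\mathbb H}\mathbf Y$ if there are orthogonal projectors $p_{x,y}$ on $\mathbb H$, for $x\in X$ and $y\in Y$, such that:

- (Q1) $\sum_{y}p_{x,y}=\operatorname{id}_{\mathbb H}$ for each $x$;
- (Q2) $p_{x,y}$ and $p_{x',y'}$ commute whenever $x$ and $x'$ occur in a common constraint;
- (Q3) $p_{\mathbf x,\mathbf y}:=\prod_i p_{x_i,y_i}$ is zero whenever $\mathbf x\in R^{\mathbf X}$ and $\mathbf y\notin R^{\mathbf Y}$.

A pair $\mathbf Y\to\mathbf Y'$ *has quantum advantage over* $\mathbb H$ if some $\mathbf X$ satisfies $\mathbf X\to_{\mathbb H}\mathbf Y$ and $\mathbf X\not\to\mathbf Y'$.

### 2.3 Local consistency

A *$k$-strategy* for $(\mathbf X,\mathbf Y)$ is a non-empty family $\Sigma$ of partial homomorphisms from $\mathbf X$ to $\mathbf Y$, with domains of size at most $k$, having two properties. It is closed under restriction, and each member extends within $\Sigma$ to any larger domain of size at most $k$. If a $k$-strategy exists, $(\mathbf X,\mathbf Y)$ is *$k$-consistent*. A PCSP has *width $k$* if the $k$-consistency test solves it, and *bounded width* if it has width $k$ for some $k$.

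An *arc-consistent system* for $(\mathbf X,\mathbf Y)$ is a family $D=(D_x)_{x\in X}$ of non-empty subsets of $Y$ with the following property. For each constraint $(R,\mathbf x)$, each index $i$, and each $a\in D_{x_i}$, there is $\mathbf y\in R^{\mathbf Y}\cap\prod_jD_{x_j}$ with $y_i=a$. A coordinatewise union of arc-consistent systems is arc-consistent.

We say that $(\mathbf X,\mathbf Y)$ *passes SAC* if it has an arc-consistent system $D$ such that, for each $x\in X$ and $a\in D_x$, some arc-consistent system $D'\subseteq D$ satisfies $D'_x=\{a\}$.

### 2.4 Minions

Minions are used only in Section 7 and Appendix A. A *minion* $\mathscr M$ consists of non-empty sets $\mathscr M^{(\ell)}$, for $\ell\geq 1$, and maps $M\mapsto M_{/\pi}$ from $\mathscr M^{(\ell)}$ to $\mathscr M^{(\ell')}$, for $\pi:[\ell]\to[\ell']$, that respect identities and composition. A *minion homomorphism* preserves arities and commutes with these maps. The homomorphisms $\mathbf Y^\ell\to\mathbf Y'$ form the *polymorphism minion* $\operatorname{Pol}(\mathbf Y,\mathbf Y')$, with $f_{/\pi}(y_1,\dots,y_{\ell'})=f(y_{\pi(1)},\dots,y_{\pi(\ell)})$.

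The test $\operatorname{Test}_{\mathscr M}$ accepts $(\mathbf X,\mathbf Y)$ if one can choose $M_x\in\mathscr M^{(|Y|)}$ for each $x\in X$ and $M_{R,\mathbf x}\in\mathscr M^{(|R^{\mathbf Y}|)}$ for each constraint so that $M_{x_i}=(M_{R,\mathbf x})_{/\pi_i}$ for all $i$. Here $\pi_i:R^{\mathbf Y}\to Y$ is the $i$-th projection.

**Theorem 2** ([CŽ23a]). *$\operatorname{Test}_{\mathscr M}$ solves $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ if and only if $\mathscr M\to\operatorname{Pol}(\mathbf Y,\mathbf Y')$.*

## 3 The partite construction

In this section, we set up the gluing operation used throughout. Let $n\ge2$, and let $F$ be a finite set with $|F|\ge2$.

An *$F$-graph* $H$ consists of a vertex set $V(H)$ and a set $E(H)$ of injective maps $F\to V(H)$, called *edges*. It can be viewed as a structure with one relation of arity $|F|$. We regard $F$ itself as the $F$-graph whose only edge is the identity map. We call $H$ *$n$-Ramsey* if every colouring $V(H)\to[n]$ makes some edge monochromatic. Such an $H$ has at least two edges.

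A *folding* $\varphi:H\to H'$ of $F$-graphs is a map on vertices such that, for each $g\in E(H)$, the composite $\varphi g$ is either an edge of $H'$ or a constant map. In the first case $\varphi$ *preserves* $g$. In the second case it *collapses* $g$, and we write $\varphi(g)$ for the constant value. Foldings are closed under composition.

A *line* in $F^N$ is a non-constant map $F\to F^N$ each of whose coordinates is either the identity or a constant.

**Theorem 3** ([HJ63]). *For $N$ large enough, the $F$-graph on $F^N$ whose edges are the lines is $n$-Ramsey.*

We call this the *Hales–Jewett $F$-graph*. Each of its edges is preserved by some folding to $F$, namely a suitable coordinate projection.

A *picture* over a structure $\mathbf X$ is a structure $\mathbf P$ with a homomorphism $\pi:\mathbf P\to\mathbf X$ all of whose *fibres* $\pi^{-1}(x)$ have at least two elements. We use the letter $\pi$ for the projection of every picture. The *initial picture* $\mathbf P_0$ has, for each constraint $(R,\mathbf x)$ of $\mathbf X$, one $R$-tuple of fresh, distinct elements projecting to $\mathbf x$. It also has two isolated elements in each fibre.

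Take a picture $\mathbf P$, an element $x\in X$ with fibre $F=\pi^{-1}(x)$, and an $F$-graph $H$. We define the picture $\mathbf P[H]$, obtained by *gluing at $x$*, on the domain
$$P[H]=V(H)\sqcup\big(E(H)\times(P\setminus F)\big).$$
For $g\in E(H)$, let $\iota_g:P\to P[H]$ send $p\in F$ to $g(p)$ and $p\notin F$ to $(g,p)$. The tuples of $\mathbf P[H]$ are the images of those of $\mathbf P$ under the maps $\iota_g$. The projection sends $V(H)$ to $x$ and $(g,p)$ to $\pi(p)$. We call $\iota_g(P)$ the *copy* of $g$, and its elements of the form $(g,p)$ *interior*.

A *partite construction* over $\mathbf X$ enumerates $X=\{x_1,\dots,x_m\}$ and forms $\mathbf P_i=\mathbf P_{i-1}[H_i]$ for $i\in[m]$, gluing at $x_i$ along some $n$-Ramsey graph $H_i$. We call $\mathbf P_m$ the *final picture*.

**Lemma 4** (cf. [NR79]). *If $|Y'|\le n$ and the final picture maps to $\mathbf Y'$, then $\mathbf X\to\mathbf Y'$.*

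*Proof.* Let $f:\mathbf P_m\to\mathbf Y'$ be a homomorphism. Some edge of $H_m$ is monochromatic under $f$. It gives a copy of $\mathbf P_{m-1}$ in which $f$ is constant on the fibre of $x_m$. Repeating the argument inside this copy, we reach a copy of $\mathbf P_0$ in which $f$ is constant on every fibre. Each constraint of $\mathbf X$ lifts to $\mathbf P_0$, so these constants define a homomorphism $\mathbf X\to\mathbf Y'$. ∎

In particular, the final picture over an $n$-Ramsey $F$-graph is again an $n$-Ramsey $F$-graph. To see this, let $\mathbf Y'$ consist of all non-constant tuples over $[n]$.

## 4 Flexible Ramsey graphs

An *$F$-tree* is an $F$-graph $T$ whose vertex–edge incidence graph is a tree. We write $\|T\|$ for its number of edges. A single vertex is an $F$-tree, which we call *trivial*. To *contract* an edge of $T$ is to identify its vertices and delete it. The result is an $F$-tree, and the quotient map is a folding.

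A *chart* of an $F$-graph $H$ is a folding $\tau:H\to T$ to an $F$-tree, not necessarily surjective. A chart $\tau':H\to T'$ *refines $\tau$ on* $Q\subseteq V(H)$ if some folding $\varphi:T'\to T$ satisfies $\varphi\tau'=\tau$ on $Q$. This relation is transitive.

An *atlas* of $H$ is a non-empty class of charts closed under composition with isomorphisms and edge contractions of the target. Every atlas contains the *trivial chart*, whose target is trivial.

**Definition 5.** An atlas $\mathcal A$ of $H$ is *$d$-flexible* if the following holds. For each chart $\tau:H\to T$ in $\mathcal A$, each $Q\subseteq V(H)$ with $\|T\|+|Q|\le d$, and each edge $\ell\in E(H)$, some chart in $\mathcal A$ preserves $\ell$ and refines $\tau$ on $Q$.

The aim of this section is the next result.

**Theorem 6.** *For all $F$, $n$, and $d\ge0$, some $n$-Ramsey $F$-graph has a $d$-flexible atlas.*

We first need a weaker property. Call an $F$-graph *separated* if, for any two distinct edges $\ell,\ell'$, some folding to $F$ preserves $\ell$ and collapses $\ell'$.

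In both proofs below, we run a partite construction over an $F$-graph $H_0$, so all pictures are $F$-graphs. At a step $P\mapsto P[G]$, we write $x\in V(H_0)$ for the vertex at which we glue and $\Phi=\pi^{-1}(x)$ for its fibre. Thus $G$ is a $\Phi$-graph. An edge of $P$ has at most one vertex in $\Phi$, so each edge of $P[G]$ lies in exactly one copy.

**Lemma 7.** *For all $F$ and $n$, there is a separated $n$-Ramsey $F$-graph.*

*Proof.* Let $H_0$ be the Hales–Jewett $F$-graph. Run a partite construction over $H_0$, always gluing along Hales–Jewett graphs. It suffices to show that all pictures are separated. The initial picture is separated because its edges are disjoint. Suppose that $P$ is separated, and take distinct edges $\iota_g\ell$ and $\iota_{g'}\ell'$ of $P[G]$.

If $g\ne g'$, choose a folding $\sigma:H_0\to F$ preserving $\pi\ell$. Use $\sigma\pi$ on the copy of $g$, and the constant $\sigma(x)$ everywhere else.

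If $g=g'$, choose a folding $\sigma:P\to F$ that preserves $\ell$ and collapses $\ell'$, and a folding $\rho:G\to\Phi$ that preserves $g$. Use $\sigma\rho$ on $V(G)$. On the copy of an edge $h$, use $\sigma\iota_h^{-1}$ if $\rho$ preserves $h$, and the constant $\sigma(\rho(h))$ otherwise.

In either case the definitions agree on overlaps and give the required folding. ∎

*Proof of Theorem 6.* We use induction on $d$. For $d=0$, take the Hales–Jewett $F$-graph with all its charts.

Suppose that $H_0$ is $n$-Ramsey and has a $d$-flexible atlas $\mathcal A_0$. Run a partite construction over $H_0$, always gluing along the separated graphs of Lemma 7. A *pullback* on a picture is a chart $\tau_0\pi$ with $\tau_0\in\mathcal A_0$. We claim that every picture has a $(d+1)$-flexible atlas containing all pullbacks. Applied to the final picture, this completes the induction.

For the initial picture, take all charts. If a chart collapses $\ell$, attach a new edge to the target at the image of $\ell$, and map $\ell$ onto it. The edges of the picture are disjoint, so this is a chart. Contracting the new edge recovers the old chart.

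Now let $\mathcal A$ be an atlas of $P$ as in the claim, and consider $P[G]$. Choose the following data:

- a folding $\rho:G\to\Phi$;
- a chart $\sigma:P\to S$ in $\mathcal A$;
- for each $h\in E(G)$ collapsed by $\rho$, a chart $\tau_h:H_0\to T_h$ in $\mathcal A_0$.

Form an $F$-tree from disjoint copies of $S$ and the $T_h$ by identifying each $\tau_h(x)$ with $\sigma(\rho(h))$. Define a map $\tau$ from $P[G]$ to this tree by $\tau=\sigma\rho$ on $V(G)$ and
$$\tau\iota_h=\begin{cases}\sigma&\text{if $\rho$ preserves }h,\\ \tau_h\pi&\text{if $\rho$ collapses }h.\end{cases}$$
These definitions agree on $V(G)$, so $\tau$ is a chart. We say that it is *assembled* from the data.

Let $\mathcal A'$ consist, up to isomorphism, of all assembled charts and all pullbacks. Contracting an edge in the target of an assembled chart amounts to contracting an edge of $S$ or of one $T_h$. Hence $\mathcal A'$ is an atlas.

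To prove flexibility, take $\tau:P[G]\to T$ in $\mathcal A'$, a set $Q$ with $\|T\|+|Q|\le d+1$, and an edge $\iota_g\ell$. If $\tau=\tau_0\pi$ is a pullback, replace it by the chart assembled from a constant $\rho$, the trivial $\sigma$, and $\tau_h=\tau_0$ for all $h$. This chart refines $\tau$ everywhere, by folding all copies of $T$ onto one. Thus we may assume that $\tau$ is assembled and that, in place of the bound on $\|T\|$, its data satisfy
$$\|S\|+|Q|\le d+1,\qquad \|S\|+\|T_h\|+|Q|\le d+1\quad\text{for each collapsed }h.\tag{1}$$
Put $Q_{\rm in}=Q\cap\iota_g(P)$ and $Q_{\rm out}=Q\setminus Q_{\rm in}$. There are four cases.

*Case 1: $\rho$ preserves $g$.* Assign to each $q\in Q$ a vertex $q^*$ of $P$ as follows. If $q\in V(G)$, let $q^*=\rho(q)$. If $q=(h,p)$, let $q^*=p$ when $\rho$ preserves $h$, and $q^*=\rho(h)$ otherwise.

By (1) and the flexibility of $\mathcal A$, there are $\sigma':P\to S'$ in $\mathcal A$ preserving $\ell$ and a folding $\varphi:S'\to S$ with $\varphi\sigma'(q^*)=\sigma(q^*)$ for all $q\in Q$. Assemble a chart from $\rho$ and $\sigma'$, keeping $\tau_h$ for each collapsed $h$ whose copy has an interior element in $Q$. Use the trivial chart for every other collapsed edge.

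Extend $\varphi$ by the identity on each retained $T_h$. This is consistent at the attachment point, because $\rho(h)$ is one of the $q^*$. The extended folding shows that the new chart refines $\tau$ on $Q$.

*Case 2: $\rho$ collapses $g$, and $\|S\|+|Q_{\rm out}|\ge2$.* Let $Q_0=\pi(Q_{\rm in})\cup\{x\}$. By (1),
$$\|T_g\|+|Q_0|\le\|T_g\|+|Q_{\rm in}|+1\le d.$$
So some $\tau_g'\in\mathcal A_0$ preserves $\pi\ell$ and refines $\tau_g$ on $Q_0$, through a folding $\varphi$. Replace $\tau_g$ by $\tau'_g$ and keep the other data. Since $x\in Q_0$, we can extend $\varphi$ by the identity on the rest of the tree. Hence the new chart refines $\tau$ on $Q$.

*Case 3: $\rho$ collapses $g$, and $Q_{\rm out}=\emptyset$.* The pullback $\tau_g\pi$ belongs to $\mathcal A$. By (1), some $\sigma'\in\mathcal A$ preserves $\ell$ and refines $\tau_g\pi$ on $\iota_g^{-1}(Q)$. Choose a folding $\rho':G\to\Phi$ preserving $g$. Assemble a chart from $\rho'$ and $\sigma'$, with trivial charts for all collapsed edges. Its restriction to the copy of $g$ is $\sigma'\iota_g^{-1}$, so it refines $\tau$ on $Q$.

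*Case 4: $\rho$ collapses $g$, $Q_{\rm out}=\{q\}$, and $S$ is trivial.* Let $s$ be the vertex of $S$, so that $\tau_g(x)=s$. If $q\in V(G)$, choose a folding $\rho':G\to\Phi$ preserving $g$, and let $u=\rho'(q)$. Otherwise $q$ is interior to the copy of some $h\ne g$. As $G$ is separated, we can then choose $\rho'$ preserving $g$ and collapsing $h$, and we let $u=\rho'(h)$.

The set $\iota_g^{-1}(Q_{\rm in})\cup\{u\}$ has at most $|Q|$ elements. By (1), there are $\sigma':P\to S'$ in $\mathcal A$ preserving $\ell$ and a folding $\varphi:S'\to T_g$ with $\varphi\sigma'=\tau_g\pi$ on this set. In particular, $\varphi\sigma'(u)=s$.

Assemble a chart from $\rho'$ and $\sigma'$, with trivial charts for the collapsed edges, subject to one exception. If $q$ is interior to the copy of $h$ and $\rho$ also collapsed $h$, keep $\tau_h$ and extend $\varphi$ by the identity on $T_h$. This is consistent because $\varphi\sigma'(u)=s$, and it sends the new image of $q$ to $\tau(q)$. Outside this exception, $\tau(q)=s$ and the new image of $q$ is $\sigma'(u)$. Either way, the new chart refines $\tau$ on $Q$.

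These cases are exhaustive. In each of them the new chart lies in $\mathcal A'$ and preserves $\iota_g\ell$. This proves the claim. ∎

## 5 From singleton arc consistency to $k$-consistency

We now use flexible graphs to build the instances for the lower bound.

**Theorem 8.** *Suppose that $(\mathbf X,\mathbf Y)$ passes SAC, and let $k\ge1$ and $n\ge2$. There is a finite structure $\tilde{\mathbf X}$ such that:*

1. *$\tilde{\mathbf X}\to\mathbf X$;*
2. *$(\tilde{\mathbf X},\mathbf Y)$ is $k$-consistent;*
3. *for each $\mathbf Y'$ with at most $n$ elements, $\tilde{\mathbf X}\to\mathbf Y'$ implies $\mathbf X\to\mathbf Y'$.*

Fix an arc-consistent system $D$ witnessing SAC. For a picture $\mathbf P$ over $\mathbf X$, call a $k$-strategy $\Sigma$ for $(\mathbf P,\mathbf Y)$ *rich* if it satisfies two conditions.

- (R1) $\alpha(p)\in D_{\pi(p)}$ for each $\alpha\in\Sigma$ and each $p$ in its domain.
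- (R2) Let $D'\subseteq D$ be an arc-consistent system, let $q\in Q\subseteq P$ with $|Q|\le k$, and let $a\in D'_{\pi(q)}$. Then some $\alpha\in\Sigma$ with domain $Q$ has $\alpha(q)=a$ and $\alpha(p)\in D'_{\pi(p)}$ for all $p\in Q$.

**Proposition 9.** *Suppose that $(\mathbf P,\mathbf Y)$ has a rich $2k$-strategy. Let $x\in X$ and $F=\pi^{-1}(x)$, and let $H$ be an $F$-graph with a $2k(|Y|+2)$-flexible atlas. Then $(\mathbf P[H],\mathbf Y)$ has a rich $k$-strategy.*

Denote the given strategy by $\Sigma$ and the atlas by $\mathcal A$. We first describe partial solutions for copies of $\mathbf P$ glued along a tree, and then transport them to $\mathbf P[H]$ through charts.

Let $T$ be an $F$-tree. Each element of $P[T]$ has a *home* in the incidence tree of $T$: the home of a vertex is itself, and the home of $(e,p)$ is $e$. For $Z\subseteq P[T]$, let $J(Z)$ be the smallest subtree of the incidence tree containing the homes of the elements of $Z$. Put
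$$\overline Z=Z\cup\big(V(T)\cap J(Z)\big).$$
Then
$$|\overline Z\cap\iota_e(P)|\le|Z|\qquad\text{for each }e\in E(T).\tag{2}$$
Indeed, if $e\notin J(Z)$, the copy of $e$ contains at most one element of $\overline Z$. If $e\in J(Z)$, each vertex of $e$ in $\overline Z$ starts a different branch of $J(Z)$ at $e$, and each branch contains a home.

For $\beta:\overline Z\to Y$, write $\beta_e=\beta\iota_e$, a partial map on $P$. Call $\beta$ *valid* if it takes values in $D_x$ on vertices of $T$, and $\beta_e\in\Sigma$ for every edge $e$. For $e\notin J(Z)$, the latter condition follows from the former by (R2).

A chart $\tau:H\to T$ *covers* $Q\subseteq P[H]$ if it preserves every edge whose copy has an interior element in $Q$. It then induces a map $\hat\tau:Q\to P[T]$, given by
$$\hat\tau(v)=\tau(v),\qquad \hat\tau(g,p)=(\tau g,p).$$
A *witness* for $\alpha:Q\to Y$ is a pair $(\tau,\beta)$ such that $\tau\in\mathcal A$ covers $Q$, the map $\beta:\overline{\hat\tau(Q)}\to Y$ is valid, and $\alpha=\beta\hat\tau$.

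Let $\Sigma'$ be the set of all partial maps on $P[H]$ that have a witness and a domain of size at most $k$. It contains the empty map, is closed under restriction, and satisfies (R1).

**Lemma 10.** *Each $\alpha\in\Sigma'$, with domain $Q$, has a witness $(\tau:H\to T,\beta)$ such that every edge of $T$ lies in $J(\hat\tau(Q))$ and $\|T\|\le2k(|Y|+1)$.*

*Proof.* Choose a witness minimising $\|T\|$, and let $J=J(\hat\tau(Q))$. An edge outside $J$ is not a home and has at most one vertex in $J$. Contracting it would give a smaller witness, so all edges lie in $J$. If there are none, we are done.

Call a node of $J$ *special* if it is a home or has degree at least $3$ in $J$. All leaves are homes, so there are at most $2k$ special nodes. Hence $J$ is a union of at most $2k$ paths whose inner nodes are not special.

Suppose that one of these paths contains distinct $v,w\in V(T)$ with $\beta(v)=\beta(w)$. Contract all edges of $T$ between $v$ and $w$, and give the merged vertex this common value. No home lies strictly between $v$ and $w$, and the contracted edges meet the remaining edges only in $v$ and $w$. Thus the new chart covers $Q$, and $\beta_e$ is unchanged for each remaining edge $e$. We obtain a smaller witness for $\alpha$, a contradiction.

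Each path therefore contains at most $|Y|$ vertices of $T$, and so at most $|Y|+1$ edges of $T$. ∎

A *sweep* of an $F$-tree is an ordering of its edges in which each edge after the first meets the union of the earlier ones in exactly one vertex. A sweep can start at any edge.

**Lemma 11.** *Let $\alpha\in\Sigma'$ have domain $Q$, and let $g\in E(H)$. Suppose that $Q\subseteq Q'\subseteq Q\cup V(H)\cup\iota_g(P)$ and $|Q'|\le k$. Then $\alpha$ extends to a map on $Q'$ having a witness whose chart preserves $g$.*

*Proof.* Take the witness $(\tau:H\to T,\beta)$ of Lemma 10, and put $Z=\hat\tau(Q)$. Let $Q^*\subseteq V(H)$ consist of $Q\cap V(H)$ together with two distinct vertices of $h$ for each $(h,p)\in Q$. Then
$$\|T\|+|Q^*|\le2k(|Y|+2).$$
By flexibility, there are a chart $\tau':H\to T'$ in $\mathcal A$ preserving $g$ and a folding $\varphi:T'\to T$ with $\varphi\tau'=\tau$ on $Q^*$.

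For $(h,p)\in Q$, the map $\varphi\tau'h$ agrees with the edge $\tau h$ at two points. So $\tau'$ preserves $h$, and $\varphi$ preserves $\tau'h$. Distinct edges of $T$ share at most one vertex, whence
$$\varphi\tau'h=\tau h.\tag{3}$$
In particular, $\tau'$ covers $Q'$. Let $W=\overline{\hat\tau'(Q')}$.

We attach a non-empty list $L_v\subseteq D_x$ to each $v\in V(T)$. If $v\in\overline Z$, let $L_v=\{\beta(v)\}$. Otherwise $v$ lies in at most one edge, since all edges lie in $J(Z)$. If it lies in none, let $L_v=D_x$. If $v=e(u)$ with $u\in F$, let
$$L_v=\{a:\beta_e\cup\{u\mapsto a\}\in\Sigma\}.$$

We now construct a valid $\beta':W\to Y$ along a sweep of $T'$, maintaining $\beta'(w)\in L_{\varphi(w)}$ for each vertex $w$ that has been assigned a value. Let $e'$ be the current edge, and let $U=\iota_{e'}^{-1}(W)$. By (2), $|U|\le k$. At most one element of $\iota_{e'}(U)$ already has a value, and this element is a vertex. If $U$ is empty there is nothing to do. Otherwise there are two cases.

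- *$\varphi e'=e$ is an edge of $T$.* By the definition of the lists, $\beta_e$ together with the previously assigned value, if any, is a member of $\Sigma$. Extend it to $\gamma\in\Sigma$ with domain $\operatorname{dom}(\beta_e)\cup U$, a set of size at most $2k$. Put $\beta'_{e'}=\gamma|_U$. Since $\Sigma$ is closed under restriction, $\gamma(u)\in L_{e(u)}$ for all $u\in U\cap F$.

- *$\varphi$ collapses $e'$ to a vertex $v$.* Let $a\in L_v$ be the previously assigned value if there is one, and any element of $L_v$ otherwise. By SAC, some arc-consistent system $D'\subseteq D$ has $D'_x=\{a\}$. By (R2), some member of $\Sigma$ with domain $U$ equals $a$ on $U\cap F$. Take it as $\beta'_{e'}$.

It remains to check that $\beta'\hat\tau'$ extends $\alpha$. For $q\in Q\cap V(H)$, the list of $\varphi\tau'(q)=\tau(q)$ is $\{\alpha(q)\}$. For $(h,p)\in Q$, equation (3) shows that the edge $\tau'h$ falls under the first case, with $e=\tau h$. Hence
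$$\beta'(\tau'h,p)=\beta(\tau h,p)=\alpha(h,p).\qquad∎$$

*Proof of Proposition 9.* We may assume that $H$ has an edge, as otherwise $\mathbf P[H]$ has no constraints. Adding one element at a time, Lemma 11 shows that $\Sigma'$ has the extension property.

Next, let $\alpha\in\Sigma'$ have domain $Q$, and consider a tuple of $\mathbf P[H]$ with entries in $Q$. It comes from the copy of some edge $g$. Lemma 11 with $Q'=Q$ gives a witness $(\tau',\beta')$ for $\alpha$ whose chart preserves $g$. Then $\alpha\iota_g$ is a restriction of $\beta'_{\tau'g}\in\Sigma$, so $\alpha$ maps the tuple into the corresponding relation of $\mathbf Y$. Thus $\Sigma'$ is a $k$-strategy.

Finally, take $D'$, $Q$, $q$, and $a$ as in (R2), for the picture $\mathbf P[H]$. Some member of $\Sigma'$ has domain $Q$, so some $\tau:H\to T$ in $\mathcal A$ covers $Q$. If $T$ is trivial, give its vertex the value $a$. Otherwise, sweep $T$ starting at an edge whose copy contains $\hat\tau(q)$.

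In each copy, use (R2) for $\Sigma$ to assign values within $D'$ to the at most $k$ elements of $\overline{\hat\tau(Q)}$. In the first copy we prescribe $\hat\tau(q)\mapsto a$, and in each later copy at most one value is already prescribed. This produces a witness for a map as required by (R2). ∎

*Proof of Theorem 8.* Let $m=|X|$. Consider the homomorphisms $\mathbf P_0\to\mathbf Y$ that send each $p$ into $D_{\pi(p)}$. The constraints of $\mathbf P_0$ are disjoint and have no repeated entries. Hence the restrictions of these homomorphisms to sets of size at most $2^mk$ form a rich $2^mk$-strategy; condition (R2) follows directly from the arc consistency of $D'$.

Run a partite construction over $\mathbf X$, gluing at each step along a sufficiently flexible $n$-Ramsey graph from Theorem 6. By Proposition 9, $(\mathbf P_i,\mathbf Y)$ has a rich $2^{m-i}k$-strategy. So $\tilde{\mathbf X}=\mathbf P_m$ satisfies parts 1 and 2, and Lemma 4 gives part 3. ∎

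## 6 Quantum advantage and unbounded width

To apply Theorem 8, we only need the following observation. It is implicit in [Cia24, Remark 26].

**Lemma 12.** *If $\mathbf X\to_{\mathbb H}\mathbf Y$, then $(\mathbf X,\mathbf Y)$ passes SAC.*

*Proof.* For a nonzero $\mathbf h\in\mathbb H$, let $D^{\mathbf h}_x=\{y:p_{x,y}\mathbf h\ne0\}$. This set is non-empty by (Q1). For each constraint $(R,\mathbf x)$, conditions (Q1) and (Q3) give
$$p_{x_i,a}=\sum_{\mathbf y\in R^{\mathbf Y},\;y_i=a}p_{\mathbf x,\mathbf y}.$$
If $a\in D^{\mathbf h}_{x_i}$, some term of this sum does not annihilate $\mathbf h$. Its factors commute, so none of them annihilates $\mathbf h$. Thus $D^{\mathbf h}$ is arc-consistent.

Let $D$ be the union of all the systems $D^{\mathbf h}$. Given $a\in D_x$, choose a nonzero $\mathbf h$ in the range of $p_{x,a}$. The projectors in (Q1) are mutually orthogonal, so $D^{\mathbf h}_x=\{a\}$. ∎

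We can now answer Question 1.

**Theorem 13.** *Let $\mathbf Y\to\mathbf Y'$ be finite structures such that $(\mathbf Y,\mathbf Y')$ has quantum advantage over $\mathbb H$. For every $k$, there is a finite structure $\tilde{\mathbf X}$ such that $\tilde{\mathbf X}\to_{\mathbb H}\mathbf Y$, the pair $(\tilde{\mathbf X},\mathbf Y)$ is $k$-consistent, and $\tilde{\mathbf X}\not\to\mathbf Y'$. In particular, $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ has unbounded width.*

*Proof.* Take $\mathbf X$ with $\mathbf X\to_{\mathbb H}\mathbf Y$ and $\mathbf X\not\to\mathbf Y'$. By Lemma 12, we may apply Theorem 8 with $n=\max(2,|Y'|)$. Composing $\tilde{\mathbf X}\to\mathbf X$ with the quantum homomorphism gives $\tilde{\mathbf X}\to_{\mathbb H}\mathbf Y$. ∎

The finiteness of $\mathbf Y'$ cannot be dropped.

**Example 14.** Let $\mathbf Y$ encode linear equations in three variables over $\mathbb Z_2$, and let $\mathbf X$ be the Mermin–Peres magic square [Mer90]. This instance is connected, has nine variables, and satisfies $\mathbf X\to_{\mathbb C^4}\mathbf Y$ and $\mathbf X\not\to\mathbf Y$.

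Let $\mathbf Y'$ be the countable disjoint union of all finite $\mathbf Z$, up to isomorphism, for which $(\mathbf Z,\mathbf Y)$ is $9$-consistent. Then $\mathbf Y\to\mathbf Y'$, and $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ has width $9$ by construction. If $\mathbf X\to\mathbf Y'$, then $\mathbf X$ maps to one such $\mathbf Z$, so $(\mathbf X,\mathbf Y)$ is $9$-consistent. This would give $\mathbf X\to\mathbf Y$. Hence $(\mathbf Y,\mathbf Y')$ has both bounded width and quantum advantage.

**Remark 15.** For single structures, unbounded width implies quantum advantage over some $\mathbb H$ [Cia26]. For pairs it does not: the pair formed by 1-in-3 Sat and Not-All-Equal Sat has unbounded width [AD22] and no quantum advantage [Cia24]. Thus exactly one direction of the equivalence for CSPs extends to finite promise templates.

## 7 The bounded-width minion

The minions of SDP and CLP used in [Cia24] do not capture bounded width for PCSPs. Theorem 8 shows that a Boolean version of the CLP minion of [CŽ23b] does.

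**Definition 16.** Let $\mathscr W^{(\ell)}$ be the set of $0/1$ matrices with $\ell$ rows and a finite, positive number of columns that have no zero column and are *skeletal*: if row $i$ is nonzero, some column is the $i$-th standard unit vector. For $\pi:[\ell]\to[\ell']$, row $j$ of $M_{/\pi}$ is the entrywise disjunction of the rows of $M$ indexed by $\pi^{-1}(j)$.

These operations preserve both conditions. So $\mathscr W$ is a linear minion, in the sense of [CŽ23a], over the monoid $(\{0,1\},\vee)$.

**Theorem 17.** *Let $\mathbf Y\to\mathbf Y'$ be finite structures with relations of arity at most $r$. The following are equivalent:*

1. *$\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ has bounded width;*
2. *SAC solves $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$;*
3. *$\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ has width $r+1$;*
4. *$\mathscr W\to\operatorname{Pol}(\mathbf Y,\mathbf Y')$.*

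Besides Theorem 8, we need some routine comparisons between the tests, which are proved in Appendix A.

**Proposition 18.** *If $(\mathbf X,\mathbf Y)$ is $(r+1)$-consistent or is accepted by $\operatorname{Test}_{\mathscr W}$, then it passes SAC. If it is $2r$-consistent, then it is accepted by $\operatorname{Test}_{\mathscr W}$.*

*Proof of Theorem 17.* Suppose that the PCSP has width $k$, and let $(\mathbf X,\mathbf Y)$ pass SAC. Take $\tilde{\mathbf X}$ from Theorem 8, with $n=\max(2,|Y'|)$. Since $(\tilde{\mathbf X},\mathbf Y)$ is $k$-consistent, we have $\tilde{\mathbf X}\to\mathbf Y'$, and hence $\mathbf X\to\mathbf Y'$. This proves $1\Rightarrow2$.

Proposition 18 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. Proposition 18 and Theorem 2 together give $2\Rightarrow4\Rightarrow1$. ∎

**Remark 19.** CLP is at least as strong as SAC, so it solves every finite-template PCSP of bounded width. Consequently, no constant level of local consistency rules out quantum advantage for a finite pair beyond those covered by the CLP criterion of [Cia24]. Our argument concerns only which partial assignments are allowed. It does not decide whether solvability by a constant level of the Sherali–Adams hierarchy excludes quantum advantage.

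## A Omitted proofs

*Proof of Proposition 18.* Let $\Sigma$ be an $(r+1)$-strategy. For each one-point map $(x\mapsto a)\in\Sigma$, put
$$D^{x,a}_z=\{\gamma(z):\gamma\in\Sigma,\ x,z\in\operatorname{dom}\gamma,\ \gamma(x)=a\}.$$
A member of $\Sigma$ with domain $\{x,z\}$ extends to $x$ together with all variables of any constraint containing $z$. Hence $D^{x,a}$ is arc-consistent, and $D^{x,a}_x=\{a\}$. The union of these systems witnesses SAC.

Suppose next that $\operatorname{Test}_{\mathscr W}$ accepts, with matrices $M_x$ and $M_{R,\mathbf x}$. Within each connected component of $\mathbf X$, all matrices have the same number of columns. Choose one column index for each component. By the equations $M_{x_i}=(M_{R,\mathbf x})_{/\pi_i}$, the supports of the chosen columns of the $M_x$ form an arc-consistent system. The matrices are skeletal, so the union over all choices witnesses SAC.

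Finally, let $\Sigma$ be a $2r$-strategy. Index columns by the members $\alpha\in\Sigma$ whose domains have size at most $r$. Column $\alpha$ of $M_x$ is the indicator of the set of values $\gamma(x)$, where $\gamma\in\Sigma$ extends $\alpha$ and is defined at $x$. Column $\alpha$ of $M_{R,\mathbf x}$ is defined in the same way, from the tuples $\gamma(\mathbf x)$.

By extension and restriction, no column is zero and $M_{x_i}=(M_{R,\mathbf x})_{/\pi_i}$. If row $\mathbf y$ of $M_{R,\mathbf x}$ is nonzero, the map $\mathbf x\mapsto\mathbf y$ lies in $\Sigma$, and its column is the unit vector at $\mathbf y$. The same argument applies to $M_x$. So all the matrices belong to $\mathscr W$. ∎
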